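# On the Threshold of Intractability for Categorial Grammars of Bounded Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [1], Costa Florêncio and Fernau studied the problem of deciding whether a sample of structures is generated by a categorial grammar of value at most $k$. They proved W[2]-hardness for the max-value, using an alphabet that grows with the input. They left open membership in W[2], fixed-parameter tractability for the sum-value, and the complexity for all other Hölder norms.

In this paper the complexity is determined for every alphabet, every norm and every fixed bound. Over a single symbol, the problem is NP-complete for $k\ge4$ and polynomial for $k<4$. Over two or more symbols, the problem for the $p$-norm is NP-complete for $k\ge 2^{1+1/p}$ and polynomial otherwise. In particular, it is NP-complete to decide whether four given structures over one symbol can be generated with four type assignments. Unless P = NP, none of these problems belongs to any level of the W-hierarchy, even when the alphabet is fixed.

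*Keywords:* grammar induction, categorial grammar, consistency problem, parameterized complexity, Hölder norms

## 1. Introduction

A consistent learner must repeatedly solve the following problem: given a finite sample $D$, find a grammar in the target class that generates all of $D$. We study this problem for classical categorial grammars and samples of functor-argument structures. The target class is specified by counting the types assigned to each symbol and bounding a norm of the resulting vector by $k$. The maximum norm gives the $k$-valued grammars of Kanazawa [2]. The sum norm and the other Hölder norms were proposed by Costa Florêncio and Fernau [1].

For finite automata, fixing both the alphabet and the number of states leaves finitely many hypotheses, so consistency is easy. Categorial types can be arbitrarily large, and fixing the alphabet and $k$ does not have this effect. The question is whether the problem nevertheless becomes tractable.

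For rigid grammars, which assign at most one type to each symbol, unification decides consistency in polynomial time [3, 2]. Costa Florêncio [4] showed that consistent learning is NP-hard for the other $k$-valued classes; the statement in [5, Proposition 5.12] places no bound on the alphabet. When $k$ is part of the input, three symbols suffice for NP-hardness ([5, Theorem 5.16], see [1, Theorem 16]). The main theorem of [1] (Theorem 19) gives W[2]-hardness for the maximum norm, again over an unbounded alphabet. For the sum norm, [1] proves NP-completeness with $k$ in the input and asks whether an FPT-algorithm exists. For the remaining norms it leaves even NP-hardness open. To our knowledge, no hardness result was known with both $k$ and the alphabet fixed.

We prove such a result with the smallest possible constants. Hardness appears as soon as the bound permits

- two types for each of two symbols, or
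- four types for one symbol.

Whenever the bound permits neither, we give a polynomial-time algorithm. This requires two new algorithms, one for grammars with a single twofold ambiguity and one for three types over one symbol.

## 2. Categorial Grammars—Definitions and Typings

We follow the notation of [2, 1]. *Types* are built from primitive types, including a distinguished type $t$, by forming $B/A$ and $A\backslash B$. Such a *complex* type $X$ has *range* $\operatorname{ran}X=B$ and *domain* $\operatorname{dom}X=A$. The size of $X$ as a term is $|X|$. A *grammar* $G$ assigns a finite, possibly empty, set of types to each symbol of an alphabet $\Sigma$.

A *structure* is a symbol or has the form $\mathtt{fa}(s,s')$ or $\mathtt{ba}(s',s)$, where the *functor* $s$ and the *argument* $s'$ are structures. A symbol has the types that $G$ assigns to it. If $s'$ has type $A$, then $\mathtt{fa}(s,s')$ has type $B$ whenever $s$ has type $B/A$, and $\mathtt{ba}(s',s)$ has type $B$ whenever $s$ has type $A\backslash B$. The structures of type $t$ form $\mathrm{FL}(G)$. A *sample* is a finite nonempty set $D$ of structures, and $G$ is *consistent* with $D$ if $D\subseteq \mathrm{FL}(G)$.

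Let $\vec v(G)=(|G(a)|)_{a\in\Sigma}$. For $1\le p\le\infty$ and real $k\geq 1$, the class $\mathcal G_{H(k,p)}$ consists of the grammars with $\|\vec v(G)\|_p\le k$. For $p=1$ and $p=\infty$ these are the $k$-sum-valued and the $k$-max-valued grammars.

It will be convenient to describe derivations leaf by leaf. The *suffixes* of a type $X$ are $X^0=X$, $X^1=\operatorname{ran}X^0$, $X^2=\operatorname{ran}X^1$, and so on, up to a primitive type $X^n$. The number $n$ is the *length* of $X$. The *direction word* of $X$ lists the main operators of $X^0,\dots,X^{n-1}$, with $\mathsf R$ for $/$ and $\mathsf L$ for $\backslash$.

A *leaf* is an occurrence of a symbol in $D$. The *head* of a structure is the leaf reached by always descending into the functor. Heads of members of $D$ are called *roots*. The *phrase* of a leaf $\ell$ is the largest substructure with head $\ell$, and the other leaves of this phrase are *below* $\ell$.

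The phrase of $\ell$ arises by applying $\ell$ successively to $m(\ell)$ arguments, which occupy *positions* $0,\dots,m(\ell)-1$. We call $m(\ell)$ the *arity* of $\ell$, and we call $\ell$ *bare* if $m(\ell)=0$. The head of the argument at position $i$ is the *child* $\ell_i$. The *direction word* of $\ell$ lists the $m(\ell)$ applications, with $\mathsf R$ for $\mathtt{fa}$ and $\mathsf L$ for $\mathtt{ba}$.

**Def. 1** *A* typing *of $D$ gives each leaf $\ell$ a type $\theta(\ell)$ such that the following hold, where $\operatorname{pt}(\ell)=\theta(\ell)^{m(\ell)}$ is the* phrase type *of $\ell$:*

1. *the direction word of $\ell$ is a prefix of that of $\theta(\ell)$;*
2. *$\operatorname{dom}(\theta(\ell)^i)=\operatorname{pt}(\ell_i)$ for all $i<m(\ell)$;*
3. *$\operatorname{pt}(\ell)=t$ if $\ell$ is a root.*

Thus $G$ is consistent with $D$ exactly if $D$ has a typing that uses only assignments of $G$. The types $\theta(\ell)$ are called *lexical*, and $\ell$ is an *$X$-leaf* if $\theta(\ell)=X$.

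Algorithms store types as directed acyclic graphs. Consistency of a given grammar is then checked bottom-up in polynomial time. We use one result from the literature.

**Prop. 2** ([3, 2]) *Whether a sample is consistent with some rigid grammar can be decided in polynomial time, even if the alphabet is part of the input.*

## 3. Complexity Notions

The problem $\mathcal{FL}_{H(k,p)}$-CONSISTENCY asks whether a given sample is consistent with some grammar in $\mathcal G_{H(k,p)}$.

A problem with parameter $k$ is in XP if instances of size $N$ can be solved in time $N^{g(k)}$ for some function $g$. Both FPT and all classes W[$i$] are contained in XP, see [6]. NP-hardness for one fixed value of $k$ therefore excludes membership in all of them, unless P = NP.

Our reduction starts from the following form of satisfiability.

**Def. 3** *A* gate system *consists of a nonempty finite set of Boolean variables, a partition of this set into ordered triples called* gates*, and a set of ordered pairs of distinct variables called* edges*. A* solution *is an assignment $f$ such that $f(z)=(f(x)\to f(y))$ for each gate $(x,y,z)$ and $f(x)\ne f(x')$ for each edge $(x,x')$.*

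**Lem. 4** *Deciding whether a gate system has a solution is* NP*-hard.*

**Proof.** Write a CNF formula using only $\to$ and $\neg$, and introduce a variable for each subformula. Correct evaluation is expressed by constraints $z=(x\to y)$ and $z\neq x$. The constraint $o=(o\to o)$ forces the variable $o$ of the whole formula to be true.

Replace each implication constraint by a gate on three fresh variables. Force each of these to equal the variable it replaces by a path of two edges through another fresh variable. Finally, make each variable that lies in no gate the first entry of a gate whose other entries are fresh. These steps preserve solvability. □

## 4. Complexity Results

### *4.1. The threshold*

**Thm. 5** *Fix an alphabet $\Sigma$, a norm index $1\le p\le\infty$ and a bound $k\geq1$. Put*

$$\kappa=\begin{cases}4&\text{if }|\Sigma|=1,\\ 2^{1+1/p}&\text{if }|\Sigma|\ge2,\end{cases}$$

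*where $1/\infty=0$. Then $\mathcal{FL}_{H(k,p)}$-CONSISTENCY is* NP*-complete if $k\ge\kappa$, and it is in* P *if $k<\kappa$. If the alphabet is part of the input, the same holds with $\kappa=2^{1+1/p}$.*

Note that $2^{1+1/p}=\|(2,2)\|_p$. This section contains the reduction. The algorithms and the proof of the theorem follow in Section 5.

### *4.2. Explanation of the construction*

**Fixing the direction words.** The sample has four structures whose roots have different direction words. These use up all four type assignments, so every other leaf has to reuse one of them. Larger bounds are handled by padding, a device taken from [1].

**Positions as letters.** Two of the types, $T_0$ and $T_1$, begin with the same $n$ directions and represent the truth values. Their domains resemble the transition table of a two-state automaton with $n$ letters. This is reminiscent of Angluin's result, reported in [7], that consistency for two-state automata is NP-hard over an unbounded alphabet. Here, however, there are no negative examples, and the table must be realized by finite types.

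**Edges.** Two structures $\pi$ and $\omega$ are forced to have no type in common. Two leaves that take $\pi$ and $\omega$ at the same position must then have different types.

**Gates.** The phrase that represents a variable has type $t$ exactly if the variable is false. No domain of $T_0$ can be $t$, so a variable placed under a false variable is true. Under a true variable, it has to agree with a variable that the root takes at the same position. Together these conditions express implication.

### *4.3. The construction*

We write $s\cdot s'$ for $\mathtt{fa}(s,s')$, associating to the left, and

$$\mathtt a\langle s_0,\dots,s_{n-1}\rangle=\mathtt{ba}(s_{n-1},\dots\mathtt{ba}(s_1,\mathtt{ba}(s_0,\mathtt a))\dots).$$

**Def. 6** *Given a gate system, reserve two positions $i_g,j_g$ for each gate $g$ and one position for each edge. Number these positions $0,\dots,n-1$; note that $n\ge2$. Let*

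$$\sigma=\mathtt a\langle \mathtt b,\dots,\mathtt b\rangle\cdot\mathtt b,\qquad \omega=\mathtt b\cdot\sigma,\qquad \tau=\omega\cdot\sigma .$$

*The* default argument *is $\omega$ at a gate position and $\mathtt b$ at an edge position. The structures*

$$\pi=\mathtt a\langle\cdots\rangle,\qquad s_x=\mathtt a\langle\cdots\rangle\cdot\omega\quad(x\text{ a variable}),\qquad \mu=\mathtt a\langle\cdots\rangle\cdot\omega\cdot\omega$$

*have default arguments between the brackets, with the following exceptions.*

- *At the position of an edge $(x,x')$, the structure $s_x$ has $\pi$ and $s_{x'}$ has $\omega$.*
- *For a gate $g=(x,y,z)$, the structure $\mu$ has $s_x$ at $i_g$ and $s_y$ at $j_g$, and $s_x$ has $s_z$ at $j_g$.*

*The* core *is $\{\omega,\ \omega\cdot\tau,\ \sigma,\ \mu\}$. For integers $k_{\mathtt a},k_{\mathtt b}\ge2$, the sample $D(k_{\mathtt a},k_{\mathtt b})$ consists of the core and the padding structures*

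$$\mathtt{ba}(\mathtt b,c)\cdot\underbrace{\mathtt b\cdots\mathtt b}_{j}\qquad(c\in\{\mathtt a,\mathtt b\},\ 1\le j\le k_c-2).$$

*For an integer $r\ge4$, the sample $D(r)$ is obtained from $D(r-2,2)$ by renaming $\mathtt b$ to $\mathtt a$.*

Since the gates partition the variables, the definition is not circular, and it introduces exactly one occurrence of $s_x$ in $\mu$ for each variable $x$. The structure $\omega$ has size $O(n)$ and $\pi$ has size $O(n^2)$. Apart from $O(n)$ copies of $\pi$, the core contains $O(n^2)$ copies of $\omega$ and $O(n^2)$ further leaves. It has size $O(n^3)$ and is computable in polynomial time.

**Lem. 7** *If the gate system has a solution, then $D(k_{\mathtt a},k_{\mathtt b})$ is consistent with a grammar that assigns $k_{\mathtt a}$ types to $\mathtt a$ and $k_{\mathtt b}$ types to $\mathtt b$, and $D(r)$ is consistent with a grammar that has $r$ assignments.*

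**Proof.** Let $f$ be a solution. Assign $P=t/t$ and $Q=P/t$ to $\mathtt b$, and write $[0]=t$ and $[1]=P$. Assign to $\mathtt a$ two types $T_0,T_1$ whose direction words begin with $\mathsf L^n$, such that $T_0^n=t/P$ and $T_1^n=Q$. Their first $n$ domains are as follows.

| Position $i$ | $\operatorname{dom}T_0^i$ | $\operatorname{dom}T_1^i$ |
|---|---|---|
| $i_g$, where $g=(x,y,z)$ | $P$ | $[f(x)]$ |
| $j_g$, where $g=(x,y,z)$ | $P$ | $[f(y)]$ |
| edge $(x,x')$ with $f(x)=0$ | $Q$ | $P$ |
| edge $(x,x')$ with $f(x)=1$ | $P$ | $Q$ |

All $n+1$ arguments required by $T_0$ have type $P$ or $Q$, so $\sigma$ has type $t$. Hence $\omega$ has both types $t$ and $P$, and $\tau$ and $\omega\cdot\tau$ have type $t$. Every default argument therefore fits both $T_0$ and $T_1$. Using $T_1$, we see that $\pi$ has type $Q$.

We claim that $s_x$ has type $[f(x)]$ when its head is given $T_{f(x)}$. At the position of an edge $(x,x')$, the type $T_{f(x)}$ requires $Q$, which $\pi$ supplies, and $T_{f(x')}$ requires $P$, which $\omega$ supplies. The last argument $\omega$ takes $T_0^n$ to $t$ and $T_1^n$ to $P$. This proves the claim for the second and third variable of each gate. For the first variable of $g=(x,y,z)$, it remains to check position $j_g$. There $T_{f(x)}$ requires $[1]$ if $f(x)=0$ and $[f(y)]$ if $f(x)=1$. In both cases this is $[f(z)]$, which $s_z$ supplies.

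It follows that $\mu$ has type $t$, using $T_1$ at its head. Each padding structure needs one more assignment, in which all arguments have type $P$. Renaming $\mathtt b$ gives the statement about $D(r)$. □

**Lem. 8** *A grammar consistent with $D(k_{\mathtt a},k_{\mathtt b})$ assigns at least $k_{\mathtt a}$ types to $\mathtt a$ and at least $k_{\mathtt b}$ types to $\mathtt b$. A grammar consistent with $D(r)$ assigns at least $r$ types to $\mathtt a$. In either case, if a consistent grammar meets these bounds with equality, then the gate system has a solution.*

**Proof.** The type of a root has exactly the direction word of that root. The roots of the core have the words $\mathsf R$, $\mathsf{RR}$, $\mathsf L^n\mathsf R$ and $\mathsf L^n\mathsf{RR}$, and the padding roots have words $\mathsf{LR}^j$ with $j\geq1$. Roots with the same symbol have distinct words, which gives the lower bounds.

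Suppose that equality holds, and fix a typing. Every lexical type is then the type of a root. In particular, $t$ is not lexical. Call the types of the four core roots $B_1,B_2,T_0,T_1$, in the above order. The word of a non-bare leaf of the core begins with $\mathsf R$ or with $\mathsf{LL}$. In the first case its type is $B_1$ or $B_2$, and in the second it is $T_0$ or $T_1$. We make three observations.

(a) *For all $i\le n$, we have $\operatorname{dom}T_0^i\neq t$.* Indeed, the root of $\sigma$ has only bare children, so these domains are lexical.

(b) *Every argument occurrence of $\omega$ has type $t$ or $t/t$.* The head of $\tau$ has word $\mathsf{RR}$, so it is a $B_2$-leaf and $\tau$ has type $t$. The root of $\omega\cdot\tau$ takes $\tau$ at position 1, whence $B_2^1=t/t$. An occurrence of $\omega$ has type $B_1^1=t$ or $B_2^1$.

(c) *No argument occurrence of $\pi$ has type $t$ or $t/t$.* Its type is $T_0^n$ or $T_1^n$. The former is complex, with a domain other than $t$ by (a). The latter has length two.

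Define $f(x)$ by letting $T_{f(x)}$ be the type of the head of $s_x$. Then $s_x$ has type $t$ if and only if $f(x)=0$.

Let $(x,x')$ be an edge. If $f(x)=f(x')$, then the occurrences of $\pi$ and $\omega$ at the position of this edge have the same type, contrary to (b) and (c).

Let $g=(x,y,z)$ be a gate. If $f(x)=0$, then $s_z$ has type $\operatorname{dom}T_0^{j_g}\ne t$, so $f(z)=1$. If $f(x)=1$, then $s_z$ and $s_y$ both have type $\operatorname{dom}T_1^{j_g}$, because the root of $\mu$ is a $T_1$-leaf. So $f(z)=f(y)$. Hence $f$ is a solution. □

## 5. Problems of Small Value

### *5.1. Tight typings*

A leaf $\ell$ *passes* the type $X$ at position $i$ if $i<m(\ell)$ and $X=\theta(\ell)^i$. A typing is *tight* if every lexical type has the suffix $t$ and every complex suffix of a lexical type is passed by some leaf.

**Lem. 9** *Every typing can be replaced by a tight typing that uses no more types for any symbol.*

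**Proof.** Put $h(X)=t$ if no leaf passes $X$. Otherwise let $h(X)$ have the main operator of $X$, range $h(\operatorname{ran}X)$ and domain $h(\operatorname{dom}X)$. Then $h(\theta(\ell))^i=h(\theta(\ell)^i)$ for $i\le m(\ell)$, so $h\circ\theta$ is a typing. Its lexical types have the suffix $t$. Each of their complex suffixes is $h(X)$ for some passed $X$, and a leaf that passed $X$ now passes $h(X)$. □

**Lem. 10** *If $\ell$ passes $X$, then there is a leaf $u$ below $\ell$ such that $\operatorname{pt}(u)=\operatorname{dom}X$ and $X$ is not a suffix of $\theta(u)$. Consequently, in a tight typing no complex type is a suffix of all lexical types.*

**Proof.** In the phrase of $\ell$, choose a leaf that passes $X$ and has no such leaf below it. Let $u$ be its child at the position where it passes $X$. Then $\operatorname{pt}(u)=\operatorname{dom}X$, and $u$ does not pass $X$. The suffixes of $\theta(u)$ that $u$ does not pass have size at most $|\operatorname{dom}X|<|X|$. □

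Fix a tight typing of a sample with $N$ leaves, and let $V$ be the set of suffixes of its lexical types. This set is closed under range and domain. Since there are fewer than $N$ applications in the sample, $|V|\le N$.

The *outline* of the typing consists of $V$ as an abstract set, the range function, the main operators, and the assignments of elements of $V$ to symbols. Only the domain function is omitted. The outline is determined by

- the length of each lexical type,
- the length of the longest common suffix of each pair of lexical types, and
- for each assignment, a leaf of maximum arity that uses it.

By tightness, the leaves in the last item reveal all main operators. So if the number of assignments is bounded by a constant, there are polynomially many candidates for the outline.

A map $\beta\colon V\setminus\{t\}\to V$ is *descending* if $|\beta(X)|<|X|$ for all $X$. For such a map, put $h_\beta(t)=t$, and let $h_\beta(X)$ have the main operator of $X$, range $h_\beta(\operatorname{ran}X)$ and domain $h_\beta(\beta(X))$. Applying $h_\beta$ to the assignments of the typing gives a grammar $G_\beta$. It is computable in polynomial time from the outline and $\beta$, and it has no more types for any symbol than the typing.

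A lexical type is a *top type* if it is not a proper suffix of a lexical type. A leaf whose phrase type is a top type must be bare.

**Lem. 11** *Let the sample be over one symbol, and let $\beta$ be descending. Suppose that whenever $\beta(X)\ne\operatorname{dom}X$, the type $\operatorname{dom}X$ is a top type and $\beta(X)$ is lexical. Then $G_\beta$ is consistent with the sample.*

**Proof.** If a leaf passes such an $X$, its child at that position is bare. Give this child the type $h_\beta(\beta(X))$. Give every other leaf $\ell$ the type $h_\beta(\theta(\ell))$. The three conditions of Definition 1 are satisfied. □

In the algorithms below, to *guess* an object means to try all of polynomially many candidates. Each branch makes a constant number of guesses. A branch is abandoned if a step cannot be carried out or if the definition of $h_\beta$ is cyclic, and every grammar produced is checked against the sample and the bound. It therefore suffices to show that, if a tight typing of the required kind exists, the branch whose guesses are correct for it succeeds.

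### *5.2. One ambiguous symbol*

**Thm. 12** *For each fixed alphabet, one can decide in polynomial time whether a sample is consistent with a grammar that assigns at most two types to some symbol and at most one type to every other symbol.*

**Proof.** By Proposition 2 and Lemma 9, we may consider a tight typing in which one symbol $a$ has two types $A\ne B$, where $|A|\le|B|$. Let $j$ be the largest number, at most the length of either type, such that $A^i$ and $B^i$ have the same main operator and the same domain for all $i<j$. Then

$$|A^m|\le|B^m|\qquad(m\le j).\tag{1}$$

Guess the outline, the order of $A$ and $B$, and $j$. Call an occurrence of $a$ *short* if its arity is at most $j$. Put $S(\ell)=\{A^{m(\ell)},B^{m(\ell)}\}$ if $\ell$ is short, and $S(\ell)=\{\operatorname{pt}(\ell)\}$ for all other leaves.

We first compute, bottom-up, the sets $S(\ell)$ and the types of all leaves that are not short. Only an occurrence $\ell$ of $a$ with $m(\ell)>j$ needs attention. If $A^j$ or $B^j$ is $t$, or if their main operators differ, then the direction word of $\ell$ determines its type.

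Otherwise $\operatorname{dom}A^j\ne\operatorname{dom}B^j$, and we guess these two elements of $V$ once for the whole sample. The one that belongs to $\theta(\ell)$ lies in $S(\ell_j)$. They cannot both lie there. For then $\operatorname{dom}A^j\in\{A^m,B^m\}$ for some $m\le j$, and (1) would give $|\operatorname{dom}A^j|\ge|A^m|\ge|A^j|$. Hence $S(\ell_j)$ determines $\theta(\ell)$.

Say that $\ell$ *may pass* $X$ at position $i<m(\ell)$ if it passes $X$ there, or if $\ell$ is short and $X\in\{A^i,B^i\}$. This relation is now known. For complex $X\in V$, let $I(X)$ be the intersection of the sets $S(\ell_i)$ over all $\ell,i$ such that $\ell$ may pass $X$ at $i$. There is at least one such pair by tightness. Moreover $\operatorname{dom}X\in I(X)$, because $A^i$ and $B^i$ have equal domains for $i<j$.

If $I(X)$ has one element, let $\beta(X)$ be that element. Otherwise $I(X)=\{A^m,B^m\}$ for some $m\le j$, and we let $\beta(X)=A^m$. By (1), $|\beta(X)|\le|\operatorname{dom}X|$, so $\beta$ is descending.

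Whenever $\ell$ may pass $X$ at $i$, we have $\beta(X)\in S(\ell_i)$. By induction on phrases, the phrase of $\ell$ therefore has type $h_\beta(Y)$ in $G_\beta$ for every $Y\in S(\ell)$. For a root, $t\in S(\ell)$. So $G_\beta$ is consistent with the sample. □

### *5.3. Three types for one symbol*

**Thm. 13** *One can decide in polynomial time whether a sample over one symbol is consistent with a grammar that has at most three assignments.*

**Proof.** To *split* the sample along a set of leaves means to rename these leaves to a second symbol and apply Theorem 12. A positive answer yields a grammar with at most three assignments for the original sample. The split succeeds if some typing uses at most one type on one side and at most two on the other.

By Theorem 12 and Lemma 9, we may consider a tight typing with exactly three lexical types. Guess its outline. There are three cases.

**Case 1: no lexical type is a proper suffix of another.** Then $t$ is not lexical, no root is bare, and all lexical types are top types. Mark each non-bare leaf $\ell$ for which $\ell_0$ is bare. A non-bare leaf is marked exactly if the domain of its type is lexical.

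Guess a lexical type $M$ of least size. Its domain is not lexical. On the other hand, some leaf is marked. So having a lexical domain divides the three types into two nonempty groups.

Apply Lemma 11 with $\beta(X)=M$ whenever $\operatorname{dom}X$ is lexical, and $\beta(X)=\operatorname{dom}X$ otherwise. In the typing constructed there, all bare leaves have type $h_\beta(M)$. The marked leaves thus use the images of one group and the unmarked leaves the images of the other. The split along the marked leaves succeeds.

**Case 2: $t$ is lexical.** Let $A$ and $B$ be the other lexical types. If neither is a suffix of the other, both are top types. Use Lemma 11 to replace every domain equal to $A$ or $B$ by $t$. All bare leaves then have type $t$, and the split along the bare leaves succeeds.

Suppose now that $B=A^d$ with $d\ge1$. By Lemma 10, every complex suffix of $B$ has domain $t$, and the domain of every complex suffix of $A$ is a suffix of $B$. So all phrase types are suffixes of $B$. It follows that $A$-leaves have arity at least $d$ and that bare leaves have type $t$ or $B$.

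If $E=\operatorname{dom}A^i\notin\{t,B\}$ for some $i<d$, guess $i$ and $E$. A leaf $\ell$ is an $A$-leaf if and only if $m(\ell)>i$, the child $\ell_i$ is not bare, and $\operatorname{pt}(\ell_i)=E$. All other non-bare leaves are $B$-leaves. We can thus find the $A$-leaves bottom-up, and the split along them succeeds.

Otherwise every phrase type is $t$ or $B$. Let $\gamma$ and $\alpha\gamma$ be the direction words of $B$ and $A$. The $A$-leaves have word $\alpha$ or $\alpha\gamma$, and the other leaves have word $\gamma$ or the empty word. If $\alpha\ne\gamma$, this identifies the $A$-leaves, and we split along them. If $\alpha=\gamma$, at most three words occur. Give each leaf the type that has exactly its direction word, takes only arguments of type $t$, and ends in $t$. This is a typing with at most three types.

**Case 3: $t$ is not lexical, and the lexical types are $A$, $B=A^d$ with $d\geq1$, and $C$.** The types $A$ and $C$ have no common complex suffix $X$. Otherwise the shorter of $X$ and $B$ would be a complex suffix of all three types, contrary to Lemma 10. Hence $A$ and $C$ are top types, and $V\setminus\{t\}$ has three disjoint parts: the complex suffixes of $B$, the complex suffixes of $C$, and the *front* $\{A^0,\dots,A^{d-1}\}$.

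We compute a map $\beta$ on each part in turn. Unless stated otherwise, we determine $\operatorname{dom}X$ and put $\beta(X)=\operatorname{dom}X$. Call a leaf *complete* if its phrase type is $t$.

*The suffixes of $B$.* The last complex suffix of $B$ is passed, so there is a complete leaf of type $A$ or $B$. Guess such a leaf $x$ with no other such leaf below it, and guess its type. It passes each complex suffix $X$ of $B$; let $u$ be its child at that position. By Lemma 10, $\operatorname{dom}X$ is a suffix of $C$. Then $u$ is a $C$-leaf: if $\operatorname{dom}X$ is complex, this follows from the disjointness of the parts, and if $\operatorname{dom}X=t$, it follows from the choice of $x$. So $\operatorname{dom}X=C^{m(u)}$.

*The suffixes of $C$.* Guess a complete $C$-leaf $y$ with no complete $C$-leaf below it. By the same argument, each child $y_i$ has type $A$ or $B$. To determine $\operatorname{dom}C^i=\operatorname{pt}(y_i)$ it suffices to know which. Let $e$ be least such that $C^e$ is the domain of a complex suffix of $B$, and let $j$ be greatest such that $\operatorname{dom}B^j=C^e$. Both numbers are known from the previous step.

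First let $i<e$. Choose a leaf $w$ that passes a complex suffix of $B$ and has no such leaf below it. Below $w$, every leaf of type $A$ or $B$ has its phrase type in $\{A^0,\dots,A^d\}$. Some child of $w$ has phrase type $C^{e'}$ with $e'\ge e$. This child is therefore a $C$-leaf, and it passes $C^i$. By Lemma 10, a leaf of type $A$ or $B$ below it has phrase type $\operatorname{dom}C^i$. Thus

$$\operatorname{dom}C^i\in\{A^0,\dots,A^d\}.$$

If $y_i$ is not bare, it must be an $A$-leaf. If $y_i$ is bare, then $\operatorname{dom}C^i\in\{A,B\}$, and we put $\beta(C^i)=B$.

Now let $i\ge e$, so that $C^e$ is complex. We claim that $y_i$ is an $A$-leaf if and only if it has a child of arity $e$ at position $d+j$.

Suppose that $y_i$ is an $A$-leaf. Its phrase type $\operatorname{dom}C^i$ is smaller than $C^e$, whereas each of $A^0,\dots,A^{d+j}$ contains $C^e$. So $m(y_i)>d+j$. The child at position $d+j$ has phrase type $\operatorname{dom}B^j=C^e$, and hence is a $C$-leaf of arity $e$.

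Suppose instead that $y_i$ is a $B$-leaf with a child $u$ at position $d+j$. Then $\operatorname{pt}(u)=\operatorname{dom}B^{d+j}$ is a suffix of $C$. It differs from $C^e$ by the choice of $j$. It also differs from $t$, since otherwise Lemma 10 would give a complete $C$-leaf below $y_i$. So $u$ is a $C$-leaf whose arity is not $e$. This proves the claim, and the claim determines $\operatorname{dom}C^i$.

*The front.* Since $A^{d-1}$ is passed, some $A$-leaf has arity at least $d$. Guess such a leaf $z$ with no other such leaf below it. For leaves below $z$ we then have:

(i) the phrase type lies in the front exactly if the leaf is an $A$-leaf;

(ii) the phrase type is lexical exactly if the leaf is bare.

Let $i<d$. By Lemma 10, $\operatorname{dom}A^i$ is a suffix of $B$ or of $C$. By (i), $z_i$ has type $B$ or $C$. If $z_i$ is bare, put $\beta(A^i)=B$. It remains to distinguish non-bare $B$-leaves from non-bare $C$-leaves below $z$, and we may assume that at least one such leaf exists.

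Define the *depth* of a leaf $\ell$ to be 0 if it is bare, and one more than the depth of $\ell_0$ otherwise. By (ii), a non-bare leaf below $z$ has depth 1 exactly if the domain of its type is lexical. One of $B$ and $C$ has least size among the lexical types, so at most one of them has a lexical domain. Guess which, if any. If there is one, its non-bare leaves are recognized by having depth 1.

If there is none, all leaves of depth 1 below $z$ are $A$-leaves. Following position 0 from a non-bare leaf of type $B$ or $C$, we meet leaves of depth 2 and 1. So $\operatorname{dom}A$ is lexical, and the leaves of depth 1 below $z$ are exactly the non-bare $A$-leaves. By (i), a non-bare leaf below $z$ then has depth 2 exactly if the domain of its type lies in $\{A^1,\dots,A^{d-1}\}$. This fails for $A$, whose domain is lexical, and for $B$, whose domain is a suffix of $C$. Since a leaf of depth 2 exists, it holds for $C$. The non-bare $C$-leaves below $z$ are therefore those of depth 2.

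We have now computed $\beta$. It differs from the domain function only where $\operatorname{dom}C^i=A$ or $\operatorname{dom}A^i=C$ with $i<d$, and there its value is $B$. In the first situation $|B|<|A|<|C^i|$, and in the second $|B|<|A^i|$. So $\beta$ is descending, and $G_\beta$ is consistent with the sample by Lemma 11. □

### *5.4. Proof of Theorem 5*

*Membership in* NP. Nondeterministically partition the occurrences of each symbol into classes, so that the numbers of classes satisfy the norm bound. Treat the classes as distinct symbols, following [2], and apply Proposition 2.

*Hardness.* If $k\ge4$, map a gate system to $D(\lfloor k\rfloor)$. A grammar in $\mathcal G_{H(k,p)}$ assigns at most $\lfloor k\rfloor$ types to $\mathtt a$, and every grammar with $\lfloor k\rfloor$ assignments belongs to the class. By Lemmas 7 and 8, the sample is a YES-instance exactly if the gate system has a solution.

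If two symbols are available and $k\ge\|(2,2)\|_p$, choose $(k_{\mathtt a},k_{\mathtt b})\ge(2,2)$ componentwise maximal among the integer pairs of norm at most $k$. Use the sample $D(k_{\mathtt a},k_{\mathtt b})$. By maximality, a consistent grammar in $\mathcal G_{H(k,p)}$ meets the bounds of Lemma 8 with equality, so the same equivalence holds. In both cases Lemma 4 gives NP-hardness.

*Tractability.* Let $k<\kappa$, so that $k<4$. Discard the symbols that do not occur in the sample. Each remaining symbol needs at least one type. If one symbol remains, apply Proposition 2, Theorem 12 or Theorem 13, according to whether $\lfloor k\rfloor$ is 1, 2 or 3.

If at least two symbols remain, then $k<\|(2,2)\|_p\le\|(3,1)\|_p$, the second inequality holding by convexity. The only possible value vectors are $(1,\dots,1)$ and the permutations of $(2,1,\dots,1)$. If the latter satisfy the bound, then $2\le k<2^{1+1/p}$. So $p$ is finite, at most $k^p$ symbols remain, and Theorem 12 applies. If only $(1,\dots,1)$ satisfies the bound, Proposition 2 applies. Otherwise the answer is NO. This argument does not need $\Sigma$ to be fixed. □

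## 6. Consequences for Parameterized Complexity and Learning

Table 1 states Theorem 5 for integer bounds.

| Norm | One symbol | Two or more symbols |
|---|---|---|
| sum-value ($p=1$) | 4 | 4 |
| $1<p<\log_{3/2}2\approx1.71$ | 4 | 4 |
| $\log_{3/2}2\le p<\infty$ | 4 | 3 |
| max-value ($p=\infty$) | 4 | 2 |

Table 1: Consistency is NP-complete for every integer $k$ from the listed value on, and in P for every smaller $k$.

**Cor. 14** *Fix any alphabet and any $p$. Unless* P = NP*, the problem $\mathcal{FL}_{H(k,p)}$-CONSISTENCY is not in* XP*, and hence in neither* FPT *nor any class* W[$i$]*, even when parameterized jointly by $k$ and the number of structures in the sample.*

**Proof.** The samples $D(4)$ have one symbol and four structures, and they give NP-hardness for $k=4$. □

Assuming P ≠ NP, this answers negatively the questions in [1] about an FPT-algorithm for the sum-value and about membership in W[2] for the max-value. For unbounded alphabets, the second answer can also be drawn from [4]. The FPT-algorithms of [1, Theorems 24 and 26] use the number of unification steps as an additional parameter. Corollary 14 shows that this parameter cannot be dropped.

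Recall from [1] that a learning function is *responsive* if it is defined on all data drawn from a language of the class, *consistent* if its hypotheses generate those data, and *prudent* if its hypotheses belong to the class.

**Cor. 15** *Let $k\ge\kappa$. Unless* P = NP*, no responsive, consistent and prudent function that learns $\mathcal G_{H(k,p)}$ from structures runs in time polynomial in the size of its data.*

**Proof.** Given a sample, run the learner on a list of its members, and stop it when the time bound is exceeded. Accept if it outputs a grammar of the class that is consistent with the sample. This decides $\mathcal{FL}_{H(k,p)}$-CONSISTENCY in polynomial time. □

## 7. Conclusions and Future Research

The consistency problem for structures is now classified for all the norm-bounded families of [1]. It is hard already for a constant number of symbols, type assignments and examples. The only quantity that grows in our reduction is the size of the individual structures, and with it the size of the types.

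Three questions remain. One may prescribe a separate bound for each symbol of a fixed alphabet. Our results then cover every choice of bounds except $(3,1,\dots,1)$ with at least one entry 1. Next, Lemmas 7 and 8 show that the least sum-value is NP-hard to approximate within a factor below $5/4$, but we do not know whether some constant factor is achievable. Finally, our arguments depend on the given structures, and they do not locate the corresponding threshold for samples of strings.

## References

[1] C. Costa Florêncio, H. Fernau, On families of categorial grammars of bounded value, their learnability and related complexity questions, Theoretical Computer Science 452 (2012) 21–38.

[2] M. Kanazawa, Learnable Classes of Categorial Grammars, CSLI Publications, 1998.

[3] W. Buszkowski, G. Penn, Categorial grammars determined from linguistic data by unification, Studia Logica 49 (1990) 431–454.

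[4] C. Costa Florêncio, Consistent identification in the limit of any of the classes $k$-valued is NP-hard, in: P. de Groote, G. Morrill, C. Retoré (Eds.), Logical Aspects of Computational Linguistics, LACL 2001, Springer, 2001, pp. 125–138.

[5] C. Costa Florêncio, Learning Categorial Grammars, Ph.D. thesis, Universiteit Utrecht, 2003.

[6] R. G. Downey, M. R. Fellows, Parameterized Complexity, Springer, 1999.

[7] L. Pitt, M. K. Warmuth, The minimum consistent DFA problem cannot be approximated within any polynomial, Journal of the ACM 40 (1993) 95–142.

## Appendix A. An example of the reduction

**Ex. 16** Take one gate $(x,y,z)$, with positions 0 and 1, and one edge $(x,z)$, with position 2. Then $\sigma=\mathtt a\langle\mathtt b,\mathtt b,\mathtt b\rangle\cdot\mathtt b$, $\omega=\mathtt b\cdot\sigma$, $\pi=\mathtt a\langle\omega,\omega,\mathtt b\rangle$, and

$$\begin{aligned}
s_z&=\mathtt a\langle\omega,\omega,\omega\rangle\cdot\omega, & s_y&=\mathtt a\langle\omega,\omega,\mathtt b\rangle\cdot\omega,\\
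s_x&=\mathtt a\langle\omega,s_z,\pi\rangle\cdot\omega, & \mu&=\mathtt a\langle s_x,s_y,\mathtt b\rangle\cdot\omega\cdot\omega .
\end{aligned}$$

With $P=t/t$ and $Q=P/t$, the solution $f(x)=1$, $f(y)=f(z)=0$ gives the grammar

$$\mathtt a\mapsto P\backslash(P\backslash(P\backslash(t/P))),\quad P\backslash(t\backslash(Q\backslash Q));\qquad \mathtt b\mapsto P,\ Q .$$

The heads of $\sigma$, $s_y$ and $s_z$ use the first type of $\mathtt a$, and these structures have type $t$. The heads of $\pi$, $s_x$ and $\mu$ use the second, and these structures have types $Q$, $P$ and $t$, respectively.
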